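\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sopt}{S_{\mathrm{opt}}}

\begin{document}

\title{The Limits of Hybrid Sampling for Misinformation Prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid sampling algorithm of Tong and Du selects $k$ positive seeds in an $n$-node independent cascade network from $O(nk\ln(en/k)/(\epsilon^2\OPT))$ samples, where $\OPT$ is the best achievable prevention effect. Its authors suggested that a finer use of the variance could lower this number. We prove that in the worst case it cannot, when $k\le cn^{1/3}$ and $\OPT\le cn$ for a small constant $c$. In this range every rule that selects seeds from hybrid samples, even with adaptive stopping and unlimited computation, needs $\Omega(nk\ln n/\OPT)$ samples for a constant ratio, and a further factor $\epsilon^{-2}$ for the ratio $1-\epsilon$. The factor $k$ is caused by deep cascades. If the misinformation stops within $\tau\ge4$ rounds, $k\min(k,\tau)^2\le cn$, and $\OPT\in[1,cn]$ is known within a factor of two, then for each fixed ratio below $1-1/e$ the optimal number of samples is $n\min(k,\tau)/\OPT$, up to polylogarithmic factors. The lower bounds do not apply to algorithms that read the propagation probabilities directly.
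\end{abstract}

\section{Introduction}
A false story in a social network can be countered by a correction that gets to users first. The misinformation prevention (MP) problem \cite{budak} asks for $k$ seeds for the correction that save as many users as possible in expectation. Its scalable algorithms draw random samples and solve a coverage problem on them, so their cost is governed by the number of samples. This paper asks how small that number can be.

\textbf{Influence Maximization.} For a single cascade \cite{kempe}, reverse sampling gives a $(1-1/e-\epsilon)$-approximation in $O(k(m+n)\ln n/\epsilon^2)$ time on a graph with $n$ nodes and $m$ edges \cite{borgs}. Recent work removes the factor $k$ from the running time \cite{zhang, seddighin}. When each sample is a whole simulation and the diffusion lasts $\tau$ rounds, $O(k\tau\ln n/\epsilon^2)$ samples are enough \cite{sadeh, spaeh}.

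\textbf{Hybrid Sampling.} A uniform reverse sample for the MP problem lists the nodes able to protect one uniformly chosen user \cite{tong2017, simpson}. Tong and Du \cite{tongdu} introduced the richer \emph{R-sample}, which simulates the misinformation once and lists the protectors of every user it reaches. Given a constant-factor estimate of the optimal value $\OPT$, their HMP algorithm attains the ratio $1-1/e-\epsilon$ with constant probability from
\begin{equation}\label{eq:hmp}
O\Big(\frac{nk\ln(en/k)}{\epsilon^2\,\OPT}\Big)
\end{equation}
R-samples. The same proof gives $1-\epsilon$ if the coverage problem is solved exactly. That proof uses only the range $[0,n]$ of the estimator, and it gives the same bound for uniform reverse samples. Tong and Du observed convergence far earlier in their experiments, and named the crude treatment of the variance as one reason. They asked for better ways to locate the point of convergence, and whether the MP problem can be solved in $O(km\ln n/\epsilon^2)$ time.

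\textbf{Contribution.} We study all rules that choose seeds from R-samples. Below, $c$ is a small constant that depends only on the target ratio, and $\tau$ bounds the number of rounds of the misinformation.
\begin{enumerate}
\item \textbf{Lower bound} (Theorem \ref{thm:lower}). If $h\le k$, $kh^2\le cn$ and $\OPT\le cn$, then a constant ratio requires $\Omega(nh\ln(n/k)/\OPT)$ R-samples, already for $\tau=h+3$. The ratio $1-\epsilon$ requires a further factor $\epsilon^{-2}$. Taking $h=k$ shows that Eq. (\ref{eq:hmp}) is optimal up to a constant factor whenever $k^3\le cn$, where the dependence on $\epsilon$ refers to the ratio $1-\epsilon$. Generating these samples by the procedure of \cite{tongdu} takes $\Omega(mn\ln n)$ time (Corollary \ref{cor:time}).
\item \textbf{Upper bound} (Theorem \ref{thm:upper}). If $\OPT\ge1$ is known within a factor of two, a polynomial-time rule attains any fixed ratio below $1-1/e$ from $\tilde O(n\min(k,\tau,n/k)/\OPT)$ R-samples. Here $\tilde O$ hides powers of $\ln n$.
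\end{enumerate}
For $\tau\ge4$ the two bounds match up to logarithmic factors when $k\min(k,\tau)^2\le cn$. A gap remains when the budget and the depth are both large.

\textbf{Organization.} Sec. \ref{sec:model} fixes the model. Sec. \ref{sec:lower} proves the lower bound. Sec. \ref{sec:alg} gives the algorithm and ends with a comparison to earlier results. Sec. \ref{sec:con} lists what remains open.

\section{System Model}\label{sec:model}
An instance consists of a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges, probabilities $p_e\in(0,1]$, a misinformation seed set $S_r$, and a budget $k\le n$. In a \emph{realization} $g$, each edge $e$ is live independently with probability $p_e$. We write $\dis_g$ for the distance along live edges. Both cascades use the live edges, and ties go to the misinformation.

A node $v\notin S_r$ is \emph{exposed} if $\dis_g(S_r,v)<\infty$. Its \emph{protector set} is
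\[P_v=\{u\in V:\dis_g(u,v)<\dis_g(S_r,v)\}.\]
A positive seed set $S$ saves an exposed node $v$ exactly when $S$ meets $P_v$ \cite[Lemmas 1 and 2]{tongdu}. The prevention effect is therefore
\[f^*(S)=\E\big|\{v \text{ exposed}: P_v\cap S\ne\emptyset\}\big|,\]
which is monotone and submodular with $f^*(\emptyset)=0$.

\begin{problem}[\textbf{MP Problem}]
Maximize $f^*(S)$ subject to $|S|\le k$. We write $\Sopt$ for an optimal set and $\OPT$ for its value.
\end{problem}

\begin{definition}[\textbf{Selector}]
An \emph{R-sample} is the list of the sets $P_v$ of all exposed nodes in one realization. A \emph{selector} receives $V$, $k$ and a number $F$ with $\OPT\le F\le2\,\OPT$. It draws independent R-samples until it decides to stop, and returns at most $k$ nodes. It may be randomized and may use unlimited computation.
\end{definition}

\begin{definition}[\textbf{Depth}]
For an integer $\tau\ge1$, an instance has \emph{$\epsilon$-depth} at most $\tau$ if the expected number of exposed nodes $v$ with $\dis_g(S_r,v)>\tau$ is at most $\epsilon\,\OPT$. For $\epsilon=0$ we simply say \emph{depth}. Every instance has depth at most $n$.
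\end{definition}

\section{The Lower Bound}\label{sec:lower}
\subsection{The Idea}
We hide $k$ strong candidates among many weak ones. A candidate is hard to recognize if it appears in very few R-samples and saves a large crowd whenever it does. The obvious construction is a rare edge into a node that dominates the crowd, but then that node is a much better seed than the candidate.

We therefore replace the rare edge by a critical branching process with $h$ generations. It survives with probability $O(1/h)$, while every node in it has about the same expected yield. A second such process delivers the misinformation. A candidate can be seen only when both survive.

\subsection{Ladders}
Fix integers $h\ge1$ and $a\ge2$, and put
\[B=60ah,\qquad W=hB.\]
A \emph{ladder} with $t\le h+1$ layers has $W$ nodes in each layer and ends in $B$ further nodes called \emph{hubs}. Each node has an edge of probability $1/W$ to every node of the next layer. Each node of the last layer has an edge of probability $1/B$ to every hub. The nodes of the first layer are the \emph{top} nodes.

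\begin{lemma}\label{lem:ladder}
(a) Activate the top nodes independently with probability $\mu/W$, where $\mu\le2ah$. The expected number of hubs reached is in $[0.95\mu,\mu]$.

(b) A fixed top node reaches some hub with probability at most $4/t$.
\end{lemma}
\begin{proof}
(a) Let $X_i$ be the number of nodes reached in layer $i$. Given $X_i$, the variable $X_{i+1}$ is binomial with mean
\[W\big(1-(1-1/W)^{X_i}\big)\in\big[X_i-X_i^2/(2W),\,X_i\big].\]
The same holds for the hubs with $B$ in place of $W$. This gives the upper bound. It also gives $\E[X_{i+1}^2\mid X_i]\le X_i^2+X_i$, so $\E X_i^2\le\mu^2+i\mu\le3ah\mu$. The total decrease of the mean is thus at most
\[3ah\mu\Big(\frac{t-1}{2W}+\frac1{2B}\Big)\le\frac{3ah\mu}{B}=\frac{\mu}{20}.\]

(b) Let $\rho_j$ be the probability that a node $j$ steps above the hubs reaches a hub. Decreasing events of independent edges are positively correlated \cite{harris}, so $x$ such nodes all fail with probability at least $(1-\rho_j)^x$. Hence
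\[\rho_{j+1}\le1-(1-\rho_j/W)^W\le\rho_j-\rho_j^2/4.\]
It follows that $1/\rho_{j+1}\ge1/\rho_j+1/4$, and $\rho_1\le1$.
\end{proof}

\subsection{The Hard Instances}
Let $h\le k$ and $n\ge4000akh^2$. Fix $\beta\in(0,1)$ with $\beta a\ge7$, and $\eta\in(0,h]$. Put
\[q=\lceil k/h\rceil,\quad \sigma=\lfloor n/(4qB)\rfloor,\quad D=\lfloor n/(4k)\rfloor.\]
Since $qB\le120ak$, we have $\sigma\ge n/(960ak)\ge4h$. The network has three parts.

\textbf{Blocks.} There are $q$ disjoint blocks. Each has $B$ hubs, and each hub has edges of probability one to $\sigma-1$ private leaves. Two otherwise disjoint ladders end in these hubs: a \emph{defense ladder} with $h$ layers and an \emph{attack ladder} with $h+1$ layers.

\textbf{Misinformation.} We set $S_r=\{s\}$. The node $s$ has an edge of probability $\eta/W$ to each top node of each attack ladder.

\textbf{Candidates.} There are $k$ groups of $D$ candidates. A hidden set $S_0$ contains one candidate from each group. Members of $S_0$ have \emph{strength} $a$ and the other candidates have strength $\beta a$. A candidate of strength $\lambda$ has an edge of probability $1-e^{-\lambda/(qW)}$ to each of the $qW$ top nodes of the defense ladders.

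These parts use at most $1+360akh^2+n/2\le n$ nodes, and we pad with isolated nodes. The graph is acyclic and does not depend on $S_0$. The depth is at most $h+3$. By Lemma \ref{lem:ladder}(a) and symmetry, every hub is exposed with the same probability $\pi\in[0.95\eta/B,\eta/B]$. Put $w=\pi\sigma$.

Let $H(x)$ be the expected number of hubs reached, over all blocks, when each defense top node is activated independently with probability $1-e^{-x/(qW)}$. A path from a candidate to a hub has length $h+1$, and a path from $s$ to a hub has length $h+2$. The two kinds of paths use disjoint edges. So a set of candidates of total strength $x$ has prevention effect exactly $wH(x)$.

\begin{lemma}\label{lem:H}
We have $0.9x\le H(x)\le x$ on $[0,2ak]$, and $H'\ge0.8$ on $[0,ak]$.
\end{lemma}
\begin{proof}
In each block $\mu=W(1-e^{-x/(qW)})$. As $x/q\le2ah\le W/30$, we have $\frac{59}{60}\cdot\frac xq\le\mu\le\frac xq$, and Lemma \ref{lem:ladder}(a) gives the first claim. Once the ladder edges are fixed, a hub with $z$ ancestors among the defense top nodes is reached with probability $1-e^{-xz/(qW)}$. Thus $H$ is concave, and on $[0,ak]$ its slope is at least $(H(2ak)-H(ak))/(ak)\ge0.8$.
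\end{proof}

\begin{lemma}\label{lem:other}
If $z$ is not a candidate, then $f^*(\{z\})\le5w$.
\end{lemma}
\begin{proof}
Let $\nu(x,y)$ be the expected number of live paths from $x$ to $y$, with $\nu(x,x)=1$. For a ladder node $x$, the sum of $\nu(x,\cdot)$ over any later layer, or over the hubs, equals one. A defense node therefore reaches at most one hub in expectation, independently of the exposure, and has value at most $w$. Hubs and leaves have value at most $w$, while $s$ and the isolated nodes have value zero.

Now let $z$ be an attack node that saves a ladder node or hub $y$. Take a live path from $z$ to $y$, and follow a live path from $s$ to $y$ until it first meets that path, say at $x$. We obtain edge-disjoint live paths from $z$ to $x$, from $s$ to $x$, and from $x$ to $y$. By the union bound,
\[\Pr[z\text{ saves }y]\le\sum_x\nu(z,x)\nu(s,x)\nu(x,y).\]
Here $\nu(s,x)$ is $\eta/W$ for attack nodes and $\eta/B$ for hubs. In expectation, $z$ thus saves at most $(h+1)\eta/W+\eta/B\le3\eta/B$ hubs, and at most $(h+1)^2\eta/W\le\sigma\eta/B$ ladder nodes. It saves a leaf only together with its hub. Hence $f^*(\{z\})\le4\sigma\eta/B\le5w$.
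\end{proof}

\begin{lemma}\label{lem:value}
We have $\OPT=wH(ak)\ge\eta n/(10^5ah)$. If $|S|\le k$ and $|S\cap S_0|\le\xi k$ with $\xi\in[0,1]$, then
\[\frac{f^*(S)}{\OPT}\le\min\Big\{\frac{\xi+\beta}{0.9},\;1-0.8(1-\beta)(1-\xi)\Big\}.\]
\end{lemma}
\begin{proof}
Suppose that $S$ has $j$ members of $S_0$ and $i$ other candidates. By submodularity, Lemmas \ref{lem:H} and \ref{lem:other}, and $0.8\beta a\ge5$,
\begin{align*}
f^*(S)&\le wH(ja+i\beta a)+5w(k-i-j)\\
&\le wH\big(ak-(1-\beta)a(k-j)\big).
\end{align*}
So $S_0$ is optimal and $0.9wak\le\OPT\le wak$. The first ratio follows from $H(x)\le x$ and the second from $H'\ge0.8$. Finally,
\[\OPT\ge0.9ak\cdot\frac{0.95\eta}{60ah}\cdot\frac{n}{960ak}\ge\frac{\eta n}{10^5ah}.\qedhere\]
\end{proof}

\subsection{The Information in an R-sample}
\begin{lemma}\label{lem:info}
Choose $S_0$ uniformly at random. If a selector uses at most $l$ R-samples, its output $S$ satisfies
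\[\E|S\cap S_0|\le\frac{k(\kappa+1)}{\ln D},\quad\text{where }\kappa=\frac{16a\eta(1-\beta)^2\,l}{\beta h^2}.\]
\end{lemma}
\begin{proof}
Call a defense top node \emph{visible} if it reaches a hub and some hub of its block is exposed. These two events are independent. By Lemma \ref{lem:ladder}(b), their probabilities are at most $4/h$ and $4\eta/h$.

In place of each R-sample, reveal the states of all edges that do not leave a candidate, followed by the states of the edges from candidates to visible nodes. This determines the R-sample, because candidates have no incoming edges and any live path from a candidate to an exposed node starts with an edge into a visible node.

Compare this observation with the one from the null instance, in which all candidates have strength $\beta a$. Its first part has the same law in both instances and determines the visible nodes. In its second part only the edges leaving $S_0$ have different laws. Put $y=a/(qW)$. The state of such an edge is a function of a Poisson variable of mean $y$, or of mean $\beta y$ in the null instance. Its Kullback--Leibler divergence is therefore at most
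\[y\big(\ln(1/\beta)-1+\beta\big)\le y(1-\beta)^2/\beta.\]
In expectation at most $kqW\cdot16\eta/h^2$ such edges are revealed. By the chain rule, $l$ observations have divergence at most $k\kappa$.

Let $\mathbf P$ be the joint law of $(S_0,S)$, and let $\mathbf Q$ be their joint law when the selector is fed null observations. Then $\mathrm{KL}(\mathbf P\|\mathbf Q)\le k\kappa$. Under $\mathbf Q$ the two sets are independent. If $S$ has $s_i$ nodes in group $i$, then
\[\E_{\mathbf Q}\big[D^{|S\cap S_0|}\mid S\big]\le\prod_i(1+s_i)\le e^k.\]
Now apply the variational inequality $\E_{\mathbf P}X\le\mathrm{KL}(\mathbf P\|\mathbf Q)+\ln\E_{\mathbf Q}e^X$ to $X=|S\cap S_0|\ln D$.
\end{proof}

\subsection{The Number of R-samples}
\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $1\le h\le k$ be integers with $kh^2\le cn$, and let $0<F\le cn$. There is a family of instances on one acyclic $n$-node graph, with $|S_r|=1$, depth at most $h+3$ and $\OPT=F$, such that every selector that attains the ratio $\alpha$ with probability at least $1/2$ on each member draws in expectation at least
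\[c\,nh\ln(n/k)/F\]
R-samples on some member. For the ratio $1-\epsilon$ with $0<\epsilon\le1/6$, the same holds with an absolute constant $c$ and the bound
\[c\,nh\ln(n/k)/(\epsilon^2F).\]
\end{theorem}
\begin{proof}
For the ratio $\alpha$, take $\beta=\xi=\alpha/3$ and $a=\lceil21/\alpha\rceil$. For the ratio $1-\epsilon$, take $\beta=1-3\epsilon$, $\xi=1/2$ and $a=14$. In both cases Lemma \ref{lem:value} shows that success requires $|S\cap S_0|>\xi k$. Take $c$ small enough that $n\ge4000akh^2$, $F\le n/(10^5a)$ and $\ln D\ge8/\xi$.

The optimum does not depend on $S_0$, is continuous in $\eta$, and tends to zero with $\eta$. By Lemma \ref{lem:value}, some $\eta\in(0,h]$ gives $\OPT=F$, and this $\eta$ is at most $10^5ahF/n$. Let $l$ be the real number for which $\kappa=\xi\ln D/8$. Then
\[l\ge\frac{\xi\beta}{128\cdot10^5a^2(1-\beta)^2}\cdot\frac{nh\ln D}{F},\]
and $\ln D\ge\frac12\ln(n/k)$.

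By Lemma \ref{lem:info} and Markov's inequality, a selector limited to $l$ R-samples succeeds with probability at most $1/4$ for a random $S_0$. A selector that draws at most $l/8$ R-samples in expectation on every member exceeds $l$ with probability at most $1/8$. Its success probability is then at most $3/8$ on some member. Decreasing $c$ completes the proof.
\end{proof}

The selector may be designed for the family. It may thus know the graph, the exact optimum and every parameter except $S_0$. In particular, the theorem covers HMP and all its variants that stop according to the empirical variance or a validation sample.

\textbf{Running Time.} The sampling procedure of \cite{tongdu} runs one reverse breadth-first search for each exposed node. On reaching a node, the search examines all its incoming edges from nodes not yet collected.

\begin{corollary}\label{cor:time}
Fix $\alpha$ and take $h=k$ in Theorem \ref{thm:lower}. Any selector as in that theorem that obtains its R-samples by this procedure takes expected time $\Omega(mn\ln n)$ on some member of the family.
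\end{corollary}
\begin{proof}
There are $kD\cdot qW$ edges leaving candidates, and $kD\ge n/8$. There are at most $300ah^3\cdot qW$ edges leaving $s$ or ladder nodes, and at most $n/4$ edges into leaves. So at least $m/3$ edges leave candidates.

By Lemma \ref{lem:ladder}(a), symmetry and the union bound, each defense top node reaches at least $0.95$ hubs in expectation. It therefore lies in at least $0.95w\ge0.95F/(ak)$ protector sets in expectation, and each of the corresponding searches examines all its incoming edges. One R-sample thus costs $\Omega(mF/k)$ in expectation. Wald's identity and Theorem \ref{thm:lower} give the claim.
\end{proof}

When $F=\Theta(n)$, these same instances are solved within any fixed ratio below $1-1/e$ by $O(k\ln n)$ uniform reverse samples, in $O(km\ln n)$ time. Hybrid sampling is then slower than uniform sampling by a factor of $\Omega(n/k)$.

\section{The Algorithm}\label{sec:alg}
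This section shows that the depth of the hard instances is necessary.

\subsection{The Idea}
For $A\subseteq V$, let $Y_A(u)$ be the number of protector sets in an R-sample that contain $u$ and miss $A$. Its mean is the marginal gain of $u$. Rare large values of $Y_A(u)$ make this mean expensive to estimate, so we cap $Y_A(u)$ at a level $M$. We first spend $\epsilon k$ seeds on a set $A$ for which all capped gains are small. The main lemma shows that, for such a set, the cap loses almost nothing. We then optimize with capped gains.

Assume $\OPT\ge1$ and $\epsilon\in(0,1/2)$, and let the $\epsilon$-depth be at most a given $\tau\le n$. Put $L=\lceil\log_2(n/\epsilon)\rceil$. Until Theorem \ref{thm:upper}, assume also that $k\ge L/\epsilon$. Define
\begin{gather*}
d=\lfloor\epsilon k/L\rfloor,\quad \gamma=4F/d,\quad J=\min\{150\tau\ln n,\;nL/d\},\\
\theta=\frac{\epsilon F}{2Ln},\quad\zeta=\frac{\epsilon^2}{24L},\quad M=\Big\lceil\frac{5J\gamma}{\theta\zeta}\Big\rceil.
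\end{gather*}
Since $d\ge\epsilon k/(2L)$, we have
\begin{equation}\label{eq:par}
\gamma\ge\frac1n,\quad 3\zeta\gamma\le\frac{\epsilon F}{k},\quad M=O\Big(\frac{nJL^3}{\epsilon^4k}\Big).
\end{equation}

Given $A$, call an exposed node $v$ \emph{relevant} if $P_v\cap A=\emptyset$ and one further condition holds. If $J=nL/d$, the condition is $|P_v|\le J$. Otherwise it is $\dis_g(S_r,v)\le\tau$. Let $Z(u)\le Y_A(u)$ count the relevant nodes $v$ with $u\in P_v$. Relevance is used only in the analysis.

\subsection{The Sensitivity of a Capped Gain}
A non-live edge is a \emph{shortcut} for $(T,v)$ if making it live decreases $\dis_g(T,v)$. Let $K(T,v)$ be the sum of $p_e$ over all shortcuts.

\begin{lemma}\label{lem:shortcut}
For all $T\subseteq V$, $v\in V$ and $t>0$,
\[\Pr[\dis_g(T,v)\le\tau,\;K(T,v)\ge16\tau t]\le16\tau e^{-t}.\]
\end{lemma}
\begin{proof}
Mark each edge independently with probability $\rho=1/(4\tau)$. Let $g'$ consist of the unmarked live edges. Let $Q$ be the set of marked edges whose addition to $g'$ decreases the distance from $T$ to $v$. The set $Q$ does not depend on the states of the marked edges. So the event $\mathcal B$ that $\sum_{e\in Q}p_e\ge t$ and no edge of $Q$ is live has probability at most $e^{-t}$.

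Fix $g$ in the event of the lemma, and write $K=K(T,v)$. Choose a shortest live path $R$ from $T$ to $v$. For each shortcut $e$, choose a shorter path $R_e$ whose only non-live edge is $e$. Let $X$ be the sum of $p_e$ over the shortcuts $e$ that are the only marked edge of $R\cup R_e$. Over the marking, $\E X\ge K\rho(1-2\tau\rho)=K\rho/2$, and always $X\le K$. Hence $X\ge K\rho/4\ge t$ with probability at least $\rho/4$.

In that case $R$ is unmarked, so the distances in $g$ and $g'$ agree and no edge of $Q$ is live. All edges counted by $X$ lie in $Q$, so $\mathcal B$ holds. The event of the lemma thus has probability at most $4e^{-t}/\rho$.
\end{proof}

View $g$ as $n$ independent coordinates, where coordinate $b$ lists the states of the edges entering node $b$. Let $g^b$ be $g$ with that coordinate resampled. For a function $\phi$, put $I_b(\phi)=\E|\phi(g)-\phi(g^b)|$.

\begin{lemma}\label{lem:influence}
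For all $A$ and $u$, the function $\phi=\min(Z(u),M)$ satisfies $\sum_bI_b(\phi)\le2J\E\phi+2/n$.
\end{lemma}
\begin{proof}
Fix $g$ and a node $v$ counted by $Z(u)$. Let $\ell_v$ be the sum over $b$ of the probability that $v$ is not counted in $g^b$. We claim that, outside an event of probability $n^{-3}$, every counted $v$ has $\ell_v\le J$.

If $J=nL/d$, this always holds, because resampling a coordinate outside $P_v$ changes neither the exposure of $v$ nor $P_v$.

Otherwise put $T=S_r\cup A$. Since $P_v$ misses $A$, we have $\dis_g(T,v)=\dis_g(S_r,v)\le\tau$. Fix shortest live paths to $v$ from $S_r$ and from $u$. Their edges enter at most $2\tau$ nodes. For any other $b$ both paths survive in $g^b$, so $v$ is still counted unless its distance from $T$ decreases. A shortest path enters $b$ at most once, so a decrease requires a shortcut into $b$ to become live. Hence $\ell_v\le2\tau+K(T,v)$. Apply Lemma \ref{lem:shortcut} with $t=9\ln n$ and take a union bound over $v$. The claim follows from $16\tau n^{-8}\le n^{-3}$ and $2\tau+144\tau\ln n\le J$.

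Now select $\phi(g)$ of the counted nodes. The drop $(\phi(g)-\phi(g^b))_+$ is at most the number of selected nodes that are not counted in $g^b$. Summed over $b$, its expectation given $g$ is at most $J\phi(g)$ outside the exceptional event, and at most $n^2$ inside it. Finally, $I_b(\phi)=2\E(\phi(g)-\phi(g^b))_+$ by symmetry.
\end{proof}

\subsection{Bounding the Loss from the Cap}
We use the two-function inequality of O'Donnell, Saks, Schramm and Servedio, and recall its short proof.

\begin{lemma}[O'Donnell \textit{et al.} \cite{osss}]\label{lem:osss}
Let $\chi(g)\in\{0,1\}$ be computed by a decision tree that queries coordinate $b$ with probability $\delta(b)$. For every real function $\phi$,
\[\E[\chi\phi]-\E\chi\,\E\phi\le\sum_b\delta(b)I_b(\phi).\]
\end{lemma}
\begin{proof}
Let the tree query $b_1,\dots,b_r$ on $g$, and let $g'$ be an independent realization. Let $g_t$ agree with $g$ on $b_{t+1},\dots,b_r$ and with $g'$ elsewhere. Then $g_0$ has the law of $g$, $\chi(g_0)=\chi(g)$, and $g_r=g'$. The left side therefore equals $\E[\chi(g)(\phi(g_0)-\phi(g_r))]$, which is at most $\E\sum_{t\le r}|\phi(g_{t-1})-\phi(g_t)|$. Given any first $t-1$ answers that lead to $b_t=b$, the pair $(g_{t-1},g_t)$ has the law of $(g,g^b)$. Summing over $t$ and $b$ gives the bound.
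\end{proof}

Call $A$ \emph{good} if $\E\min(Y_A(u),M)\le\gamma$ for every $u\in V$.

\begin{lemma}\label{lem:key}
Let $A$ be good. In each realization one can \emph{keep} a subset of the relevant nodes so that the following hold.

(a) In expectation at most $\epsilon F$ relevant nodes are not kept.

(b) For every $u$, the number $\hat Z(u)$ of kept nodes $v$ with $u\in P_v$ satisfies $\E(\hat Z(u)-M)_+\le\epsilon F/k$.
\end{lemma}
\begin{proof}
Run the reverse search from $v$ level by level, querying one coordinate at a time in a fixed order, until the current level is empty or meets $S_r$. This decides whether $v$ is relevant. If $v$ is exposed, the queried nodes are exactly $P_v$. Let $\psi_j$ be the conditional probability that $v$ is relevant after $j\ge0$ queries.

For $0\le i\le2L$, say that $v$ is \emph{$i$-kept} if it is relevant and $\psi_j\ge i\theta$ throughout the search. By stopping at the first $j$ with $\psi_j<i\theta$, we see that $v$ is relevant but not $i$-kept with probability at most $i\theta$. We keep the $2L$-kept nodes. Part (a) follows from $2L\theta n=\epsilon F$.

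Let $Z_i(u)$ count the $i$-kept nodes $v$ with $u\in P_v$, and put $\Gamma_i=\max_u\E Z_i(u)$. Fix $i\ge1$ and $u$. The contribution of $v$ to $Z_i(u)$ is computed by the search that stops with output zero as soon as $\psi_j<i\theta$. Let $\delta_v(b)$ be the probability that this stopped search queries $b$.

Condition on a history after which it is about to query $b$. Then $v$ is relevant with probability at least $i\theta$. By the same stopping argument, $v$ is relevant but not $(i-1)$-kept with probability at most $(i-1)\theta$. So $v$ is $(i-1)$-kept with probability at least $\theta$, and in that event $b\in P_v$. Therefore
\begin{equation}\label{eq:reveal}
\sum_v\delta_v(b)\le\E Z_{i-1}(b)/\theta\le\Gamma_{i-1}/\theta.
\end{equation}

Let $\phi=\min(Z(u),M)$, so that $\E\phi\le\gamma$. Sum Lemma \ref{lem:osss} over $v$, and use Eq. (\ref{eq:reveal}), Lemma \ref{lem:influence}, $\gamma\ge1/n$ and $\theta\le1\le J$. This gives
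\begin{equation}\label{eq:cov}
\E[Z_i(u)\phi]\le\Gamma_{i-1}\gamma+\frac{4J\gamma\,\Gamma_{i-1}}{\theta}\le\zeta M\Gamma_{i-1}.
\end{equation}
In every realization either $Z_i(u)\le\phi$ or $\phi=M$. Hence
\[Z_i(u)\le\phi+\frac{Z_i(u)\phi}{M},\qquad(Z_i(u)-M)_+\le\frac{Z_i(u)\phi}{M}.\]
The first inequality and Eq. (\ref{eq:cov}) give $\Gamma_i\le\gamma+\zeta\Gamma_{i-1}$. Since $\Gamma_0\le n$, $\zeta\le1/2$ and $2L-1\ge2\log_2n$, we obtain $\Gamma_{2L-1}\le2\gamma+1/n\le3\gamma$. The second inequality with $i=2L$ now gives $\E(\hat Z(u)-M)_+\le3\zeta\gamma$, and Eq. (\ref{eq:par}) proves (b).
\end{proof}

\subsection{The Capped Selector}
The selector is given in Alg. \ref{alg:cap}, where $x(P)=\sum_{u\in P}x(u)$ and
\[l_1=\lceil16LM/\gamma\rceil,\qquad l_2=\lceil kM\ln n/(\epsilon^2F)\rceil.\]

\begin{algorithm}[t]
\caption{Capped Selector}\label{alg:cap}
\begin{algorithmic}[1]
\State \textbf{Input:} $V$, $k$, $F$, $\tau$ and $\epsilon$;
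\State $A\leftarrow\emptyset$, $U\leftarrow V$;
\For{$L$ rounds, as long as $U\ne\emptyset$}
\State Add to $A$ $d$ independent uniform nodes of $U$;
\State Draw $l_1$ new R-samples;
\State Delete from $U$ each $u$ whose average of $\min(Y_A(u),M)$ on them is at most $\gamma/2$;
\EndFor
\State $\omega(u)\leftarrow1$ for all $u\in V$;
\For{$t=1,\dots,l_2$}
\State $x_t\leftarrow k\omega/\|\omega\|_1$, and draw a new R-sample;
\State Call its set $P_v$ \emph{open} if $P_v\cap A=\emptyset$ and $x_t(P_v)<1$;
\For{each $u\in V$}
\State $y_t(u)\leftarrow\min(M,\#\text{open sets containing }u)$;
\State $\omega(u)\leftarrow\omega(u)(1+\epsilon y_t(u)/M)$;
\EndFor
\EndFor
\State Choose $t$ uniformly from $\{1,\dots,l_2\}$;
\State \textbf{Return} $S^*$, consisting of $A$ and $k-|A|$ independent draws from $x_t/k$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:good}
After the first loop, $|A|\le\epsilon k$, and $A$ is good with probability at least $1-2\epsilon$.
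\end{lemma}
\begin{proof}
We have $|A|\le Ld\le\epsilon k$. In one round, the $d$ drawn nodes have value at most $F$. By submodularity, the expected gains of successive independent draws do not increase. So one further uniform node of $U$ has expected gain at most $F/d=\gamma/4$. By Markov's inequality, it survives the deletion with probability at most $1/2$. Thus $U$ is nonempty at the end with probability at most $n2^{-L}\le\epsilon$.

By the Chernoff bound, a node with $\E\min(Y_A(u),M)>\gamma$ is deleted in a given round with probability at most $e^{-l_1\gamma/(8M)}\le e^{-2L}\le\epsilon/(nL)$. With probability at least $1-\epsilon$, no such deletion occurs. Capped gains only decrease as $A$ grows, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ratio}
$\E f^*(S^*)\ge(1-1/e-15\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Let $c_t$ count the protector sets of step $t$ that are not open, and put
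\[\Phi_t=c_t+\sum_{v:\,P_v\text{ open}}x_t(P_v)\ge c_t+\langle x_t,y_t\rangle.\]
At the end, $\|\omega\|_1\le n\exp\big(\frac{\epsilon}{kM}\sum_t\langle x_t,y_t\rangle\big)$, and every $u$ has $\omega(u)\ge\exp\big(\frac{\epsilon(1-\epsilon)}{M}\sum_ty_t(u)\big)$. Comparing the two and using $|\Sopt|\le k$ gives
\begin{equation}\label{eq:regret}
\frac1{l_2}\sum_t\Phi_t\ge\frac{1-\epsilon}{l_2}\sum_t\big(c_t+y_t(\Sopt)\big)-\epsilon F.
\end{equation}

Let $\Delta(A)$ be the expected number of exposed nodes $v$ that have $P_v\cap A=\emptyset$ but are not relevant. We claim that $\E\Delta(A)\le\epsilon F$. If $J=nL/d$, the first $d$ nodes of $A$ miss a given set of more than $J$ nodes with probability at most $e^{-L}\le\epsilon/n$, and $F\ge1$. Otherwise the claim follows from the bound on the $\epsilon$-depth.

Condition on a good $A$. The number of open sets that contain $u$ and belong to kept nodes is at most $y_t(u)+(\hat Z(u)-M)_+$. Every other set met by $\Sopt$ is either not open, or misses $A$ and belongs to a node that is not kept. By Lemma \ref{lem:key},
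\[\E[c_t+y_t(\Sopt)\mid A]\ge\OPT-2\epsilon F-\Delta(A).\]
By Eq. (\ref{eq:regret}), the average of the $\Phi_t$ has conditional mean at least $\OPT-4\epsilon F-\Delta(A)$. By Lemma \ref{lem:good}, its overall mean is at least $\OPT-7\epsilon F\ge(1-14\epsilon)\OPT$.

Finally, $k-|A|\ge(1-\epsilon)k$ draws from $x_t/k$ meet a fixed set $P$ with probability at least
\[1-e^{-(1-\epsilon)x_t(P)}\ge(1-\epsilon)(1-1/e)\min(1,x_t(P)).\]
The R-sample of step $t$ is independent of $(A,x_t)$. Hence $\E f^*(S^*)\ge(1-\epsilon)(1-1/e)(1-14\epsilon)\OPT$.
\end{proof}

\textbf{Performance Guarantee.} Repetition turns Lemma \ref{lem:ratio} into a bound with high probability.

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1/2)$, $N\ge2$ and $\tau\ge1$ be given. There is a polynomial-time selector that, on every instance with $\OPT\ge1$ and $\epsilon$-depth at most $\tau$, attains the ratio $1-1/e-20\epsilon$ with probability at least $1-1/N$, and uses at most
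\[\frac{n\min(k,\tau,n/k)}{\OPT}\cdot\Big(\frac{\ln(nN)}{\epsilon}\Big)^{O(1)}\]
R-samples.
\end{theorem}
\begin{proof}
If $k<L/\epsilon$ or $k\le\min(\tau,n/k)$, run the greedy framework of \cite{tongdu}. It attains the ratio $1-1/e-\epsilon$ with probability $1-1/N$ from $O(n(k\ln n+\ln N)/(\epsilon^2F))$ R-samples.

Otherwise use Alg. \ref{alg:cap}. By Eq. (\ref{eq:par}), one run draws $Ll_1+l_2=O(nJL^4/(\epsilon^6F))$ R-samples, and $J=O(\min(\tau,n/k)L^2/\epsilon)$. Since $0\le f^*(S^*)\le\OPT$, Lemma \ref{lem:ratio} shows that a run attains the ratio $1-1/e-16\epsilon$ with probability at least $\epsilon$. Among $\lceil\ln(2N)/\epsilon\rceil$ independent runs, one does so with probability at least $1-1/(2N)$.

By the Chernoff bound, $O(n\ln(N/\epsilon)/(\epsilon^2F))$ new R-samples estimate the values of all outputs within $\epsilon\,\OPT$, with probability at least $1-1/(2N)$. Return the output with the largest estimate.
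\end{proof}

\begin{corollary}\label{cor:tight}
For every $\alpha\in(0,1-1/e)$ there is $c>0$ such that the following holds. Let $\tau\ge4$, $k\min(k,\tau)^2\le cn$ and $1\le F\le cn$. On instances of depth at most $\tau$ with $\OPT=F$, the worst-case number of R-samples needed for the ratio $\alpha$ with probability $1/2$ is $n\min(k,\tau)/F$, up to factors polylogarithmic in $n$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:upper} with Theorem \ref{thm:lower} for $h=\min(k,\tau-3)$, which is at least $\min(k,\tau)/4$.
\end{proof}

\subsection{Comparison with Existing Works}
For the MP problem, we know of no earlier worst-case improvement of Eq. (\ref{eq:hmp}) and no earlier lower bound on the number of R-samples. Simpson \textit{et al.} \cite{simpson} prove an $\Omega(m+n)$ time bound in a related two-campaign model, which rules out sublinear algorithms.

The closest results concern influence maximization. Sadeh, Cohen and Kaplan \cite{sadeh} bound the variance of a cascade by its depth times its mean times the largest single influence. They show with a critical binary tree that this is tight. Spaeh \textit{et al.} \cite{spaeh} strengthen the variance bound to a tail bound. Both the role of depth and the use of critical branching come from \cite{sadeh}. Their tree has exponentially many nodes and bounds the variance of one estimator, whereas Theorem \ref{thm:lower} uses ladders of polynomial size and applies to all selectors. The upper bounds of \cite{sadeh, spaeh} concern reachability, which can only grow when an edge becomes live. Prevention lacks this property, and the exposure itself may be rare. Lemmas \ref{lem:shortcut} and \ref{lem:key} deal with these two difficulties.

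Several other tools are borrowed. Lemma \ref{lem:other} uses a tree-graph bound in the manner of Aizenman and Newman \cite{aizenman}, and the end of Lemma \ref{lem:info} is a standard Fano-type argument. The first loop of Alg. \ref{alg:cap} follows the sample-and-filter selection of centers by Thorup and Zwick \cite{thorup}, a pattern also used in \cite{spaeh}. The second loop applies multiplicative weights \cite{arora} to the concave relaxation of coverage, which Karimi \textit{et al.} \cite{karimi} optimized by stochastic gradients.

\section{Conclusion and Future Work}\label{sec:con}
For budgets up to order $n^{1/3}$, the sample bound of Tong and Du is optimal in the worst case, so neither a variance analysis nor a stopping rule can lower it there. On shallow cascades the budget can be replaced by the depth, at the cost of logarithmic factors and a worse dependence on $\epsilon$. We have not optimized these factors or tested Alg. \ref{alg:cap} experimentally.

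Two questions remain. First, for unrestricted depth and $k\gg n^{1/3}$, our bounds on the number of R-samples are $\Omega(n\sqrt{n/k}/\OPT)$ and $\tilde O(n^2/(k\,\OPT))$, and we do not know the true order. Second, Corollary \ref{cor:time} excludes $O(km\ln n/\epsilon^2)$ time only for selectors built on the hybrid sampling procedure. It does not decide whether an algorithm that reads the propagation probabilities can achieve that time.

\end{document}
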